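# Doubling the Akhiezer iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identity $T_{2n}=2T_n^2-1$ lets one evaluate a Chebyshev polynomial of degree $k$ at a matrix in $O(\log k)$ matrix products. We determine which orthogonal polynomials can be doubled in this way, meaning that $p_{2n}$ and $p_{2n-1}$ are quadratic forms in $p_n,p_{n-1}$, plus a remainder, with polynomial coefficients of bounded degree. For a measure with compact, infinite support, this happens exactly when the Stieltjes transform is a polynomial plus the square root of a rational function. For every other such measure, the required degrees grow linearly along a subsequence. The Akhiezer polynomials of any $g+1$ disjoint intervals belong to the first class. Hence the $k$th Akhiezer iterate for a matrix inverse can be formed with at most $g+18\lceil\log_2k\rceil$ products and no inversions. The minimax residual polynomials of the intervals have a similar cost. For fixed intervals and shift, and Hermitian matrices whose spectrum lies in the intervals and away from $g$ of the endpoints, rounding errors in the Akhiezer iterate grow at most polynomially in $k$.

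## 1. Introduction

The Chebyshev polynomials satisfy
$$T_{2n}=2T_n^2-1,\qquad T_{2n-1}=2T_nT_{n-1}-x. \tag{1}$$
These identities reach $T_k(\mathbf A)$ in $O(\log k)$ matrix products, whereas the three-term recurrence spends one product per degree.

Ballew and Trogdon [2] replace the Chebyshev polynomials by the Akhiezer polynomials $p_j$ of a union $\Sigma$ of $g+1$ disjoint intervals. For $\zeta\notin\Sigma$, their *Akhiezer iteration* approximates $(\mathbf A-\zeta\mathbf I)^{-1}$ by $X_k(\mathbf A)$, where
$$X_k(x)=\sum_{j=0}^{k-1}S_j(\zeta)p_j(x) \tag{2}$$
and $S_j$ is the weighted Stieltjes transform of $p_j$. They observe that the iteration can build the full matrix, at one product per term, and the recurrence is used in this way for Sylvester equations in [3]. We ask whether (1) survives on several intervals and, more broadly, which orthogonal polynomials can be doubled at all.

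If every interval has rational equilibrium measure, a polynomial mapping reduces the Akhiezer polynomials to the Chebyshev case [5]. For other sets, the general method is that of Paterson and Stockmeyer [12], which takes $O(\sqrt k)$ products. The Newton–Schulz iteration [11] doubles the degree at each step, but it does not generate these polynomials and does not exploit the gaps of $\Sigma$.

The closest ideas come from number theory. Composition of quadratic forms allows one to jump from the $n$th to roughly the $2n$th step of the continued fraction of a quadratic irrational. This is Shanks's infrastructure [16]; see [4, 15] for function fields. Each jump divides by a polynomial, which for a matrix argument is an inversion. A division by a polynomial of low degree can be simulated with quotients and remainders [9], and that may offer another route to a logarithmic count. We also use composition, but obtain identities that contain no division.

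In this work we prove the following.

- The Akhiezer polynomials of every $\Sigma$ satisfy analogs of (1) whose coefficients are polynomials of degree at most $g+1$ (Theorem 3.1).
- For a measure with compact, infinite support, such formulae with coefficients of bounded degree exist exactly when its Stieltjes transform is a polynomial plus the square root of a rational function. Otherwise, degree $(1/8-o(1))n$ is needed for infinitely many $n$ (Theorem 5.1).
- $X_k(\mathbf A)$ costs at most $g+18\lceil\log_2k\rceil$ products (Theorem 4.1). The minimax approximate inverse of de Boor and Rice [8], with residual of degree at most $k$, costs at most $g$ more (Theorem 6.1). These bounds do not depend on the endpoints of $\Sigma$.

The classification resembles the theorem of Lenstra and Shallit [10] that the convergents of a real irrational satisfy a linear recurrence with constant coefficients only when it is quadratic. In our setting, being quadratic is not enough.

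Section 2 fixes notation and Section 3 derives the doubling formulae. Section 4 turns them into an algorithm and bounds its rounding errors, using estimates from Appendix A. Section 5 proves the classification, Section 6 gives applications, and Section 7 lists open questions.

## 2. Orthogonal polynomials and their Stieltjes transforms

### 2.1. Orthogonal polynomials

Throughout, $\mu$ is a probability measure on $\mathbb R$ with compact, infinite support. Its orthonormal polynomials satisfy $xp_n=b_{n-1}p_{n-1}+a_np_n+b_np_{n+1}$, with $p_{-1}=0$ and $b_n>0$. Set
$$S_n(x)=\int\frac{p_n(s)}{s-x}\,d\mu(s),\qquad \hat p_n(x)=\int\frac{p_n(s)-p_n(x)}{s-x}\,d\mu(s),$$
so that $S_n=p_nS_0+\hat p_n$. For $n\ge1$, write $\mathbf p_n=(p_n,p_{n-1})^T$, $\hat{\mathbf p}_n=(\hat p_n,\hat p_{n-1})^T$ and $\mathbf s_n=(S_n,S_{n-1})^T$. All three vectors solve
$$\mathbf f_{n+1}=M_n\mathbf f_n,\qquad M_n=\frac1{b_n}\begin{pmatrix}x-a_n&-b_{n-1}\\ b_n&0\end{pmatrix},$$
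and
$$S_np_{n-1}-S_{n-1}p_n=\hat p_np_{n-1}-\hat p_{n-1}p_n=1/b_{n-1}. \tag{3}$$
In particular, $p_n$ and $p_{n-1}$ are coprime.

### 2.2. Stieltjes transforms

We expand at infinity and work in the field $\mathbb K$ of real formal Laurent series in $1/x$. The degree of a series is its highest exponent, with $\deg0=-\infty$. The degree of a vector is the largest degree of an entry. Orthogonality gives $\deg S_n=-n-1$.

**Lemma 2.1.** *If $f\ne0$ and $f_1$ are polynomials, then $\deg(fS_0+f_1)\ge-\deg f-1$. Equality requires $f$ to be a constant multiple of some $p_j$.*

*Proof.* If $f=\sum c_jp_j$, then $fS_0+f_1$ is a polynomial plus $\sum c_jS_j$. The $S_j$ have distinct negative degrees. ∎

Thus $S_0$ is not rational. By (3), each pair $S_n,S_{n-1}$ is a basis of the $\mathbb R[x]$-module
$$\mathcal M=\mathbb R[x]+\mathbb R[x]S_0 .$$
For a binary quadratic form $Q$, we write $Q(\mathbf f,\mathbf f')$ for the symmetric bilinear form with $Q(\mathbf f,\mathbf f)=Q(\mathbf f)$.

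**Definition 2.2.** The measure $\mu$ is of *square-root type* if $S_0=P+y$ with $y^2=N/D$, where $P,N,D$ are real polynomials and $N,D$ are coprime. We then set
$$e=\deg y,\qquad h=\tfrac12(\deg N+\deg D)-1 .$$

Here $e=-1$ if $P=0$, and $e=\deg P$ otherwise. Also $\deg N=h+1+e$ and $\deg D=h+1-e$.

For $\Sigma=\bigcup_{j=1}^{g+1}[\sigma_j,\tau_j]$, with the intervals in increasing order, put
$$N=\prod_{j=1}^g(x-\tau_j),\qquad D=(x-\tau_{g+1})\prod_{j=1}^{g+1}(x-\sigma_j).$$
The *Akhiezer weight* is $w=\pi^{-1}|N/D|^{1/2}$ on $\Sigma$. Its Stieltjes transform is $S_0=-\sqrt{N/D}$, where the root is analytic off $\Sigma$ and behaves like $1/x$ at infinity [6, (2.4)]. It is therefore of square-root type, with $y=S_0$, $e=-1$ and $h=g$.

## 3. Doubling formulae

### 3.1. Any number of intervals

**Theorem 3.1.** *Let $\mu$ be of square-root type, $n\ge1$ and $k\in\{2n,2n-1,2n-2\}$. There are real polynomials $\alpha,\beta,\gamma,\delta$ such that*
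$$yS_k=\alpha S_n^2+\beta S_nS_{n-1}+\gamma S_{n-1}^2, \tag{4}$$
$$p_k=2\left(\alpha p_n^2+\beta p_np_{n-1}+\gamma p_{n-1}^2\right)+\delta, \tag{5}$$
*and*
$$\deg\beta\le h,\qquad \deg\alpha,\deg\gamma\le\max(h,e+2)-1,\qquad\deg\delta\le h+1 .$$
*They are determined by (4), (5) and the bound on $\deg\beta$. For the Akhiezer weight with $g\ge1$, the degrees of $\alpha,\beta,\gamma,\delta$ are at most $g-1,\ g,\ g-1,\ g+1$.*

*Proof.* Both $y$ and $S_k$ lie in $\mathcal M$. Expanding each in the basis $S_n,S_{n-1}$ gives (4) with some polynomial coefficients. We must reduce their degrees.

Let $*$ be the automorphism $y\mapsto-y$ of $\mathbb R(x)(y)\subset\mathbb K$. Since $S_j-p_jy$ is a polynomial,
$$S_j-S_j^*=2yp_j,\qquad \deg S_j^*=j+e\quad(j\ge0). \tag{6}$$
When $j=0$ and $P=0$, the second statement follows from $S_0^*=-S_0$.

The pairing $\langle f,f'\rangle=\frac D2(ff'^*+f^*f')$ takes polynomial values on $\mathcal M$. Put
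$$U_j=\langle S_j,S_j\rangle,\qquad V_j=\langle S_j,S_{j-1}\rangle .$$
These are the classical polynomials in the continued fraction of a quadratic irrational. By (6), $\deg U_j=h$ and $\deg V_j=h+1$. Direct expansion gives
$$U_{n-1}S_n^2-2V_nS_nS_{n-1}+U_nS_{n-1}^2=0. \tag{7}$$
Subtracting a polynomial multiple of (7) from (4), we arrange that $\deg\beta\le h$.

Let $\xi=S_n/S_{n-1}$, so that $\deg\xi=-1$ and $\deg\xi^*=1$. Write $k=2n-i$. Then
$$\alpha\xi+\beta+\gamma/\xi=\frac{yS_k}{S_nS_{n-1}} .$$
The right side has degree $e+i$, and its conjugate has degree $1-i$. Both are at most $h'=\max(h,e+2)$. This identity and its conjugate give
$$\deg\gamma+1\le\max(\deg\alpha-1,h'),\qquad \deg\alpha+1\le\max(\deg\gamma-1,h').$$
Hence the larger of $\deg\alpha$ and $\deg\gamma$ is at most $h'-1$.

Write (4) as $yS_k=Q(\mathbf s_n)$. Adding its conjugate and using (6),
$$2y^2p_k=Q(\mathbf s_n-\mathbf s_n^*)+2Q(\mathbf s_n,\mathbf s_n^*)=4y^2Q(\mathbf p_n)+2Q(\mathbf s_n,\mathbf s_n^*).$$
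This is (5) with
$$\delta=\frac{\alpha U_n+\beta V_n+\gamma U_{n-1}}N. \tag{8}$$
Since $\delta=p_k-2Q(\mathbf p_n)$, it is a polynomial. By (8), its degree is at most $\max(0,h-e)\le h+1$.

For uniqueness, note that $\langle1,1\rangle=D$ and $\langle y,y\rangle=-N$ are coprime. So $U_n,V_n,U_{n-1}$ have no common factor. As $\xi$ is not rational, every quadratic relation between $S_n$ and $S_{n-1}$ over $\mathbb R[x]$ is a polynomial multiple of (7). A nonzero multiple has middle coefficient of degree greater than $h$. ∎

**Remark 3.2.** For the Akhiezer weight with $g\ge1$, the $3g+1$ coefficients of $\alpha,\beta,\gamma$ can be found by imposing (4) at any $4g+1$ distinct points off $\Sigma$. Indeed, if $Z=Q(\mathbf s_n)\ne0$ obeys the degree bounds, then $D^2ZZ^*$ is a nonzero polynomial of degree at most $4g$. So $Z$ has at most $4g$ zeros off $\Sigma$. The data in this linear system are the Stieltjes transforms computed in [2], and they do not involve $\mathbf A$.

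### 3.2. Two intervals

For $g=1$ the coefficients are explicit. In the notation of [2, Section 3.1], Akhiezer's formula [1] reads
$$S_n=C_n\varphi_nS_0,\qquad \varphi_n=\left(\frac{H(u-\rho)}{H(u+\rho)}\right)^n\frac{\Theta(u+2n\rho)}{\Theta(u)} .$$
The addition formulae for Jacobi's theta functions [18, Chapter XXI] give
$$H(b)^2\Theta(v+a)\Theta(v-a)=H(a)^2\Theta(v+b)\Theta(v-b)-H(a+b)H(a-b)\Theta(v)^2 .$$
Take $a=2n\rho$, $b=2\rho$ and $v=u+2n\rho$, and put $\eta_j=H(2j\rho)$. We obtain
$$\eta_1^2\varphi_{2n}=\eta_n^2\varphi_{n+1}\varphi_{n-1}-\eta_{n+1}\eta_{n-1}\varphi_n^2 .$$
After eliminating $S_{n+1}$ by the recurrence, this is (4) with $\deg\beta\le1$. Therefore $P_n=p_n/C_n$ satisfies
$$\eta_1^2P_{2n}=2\eta_n^2P_{n+1}P_{n-1}-2\eta_{n+1}\eta_{n-1}P_n^2+(\text{a polynomial of degree at most }2).$$
This is reminiscent of Ward's duplication formulae for elliptic divisibility sequences [17].

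## 4. The doubled Akhiezer iteration

### 4.1. The algorithm

In this section $\mu$ is given by the Akhiezer weight and $\zeta\notin\Sigma$. For a polynomial $f$, let $\tilde f(x)=(f(x)-f(\zeta))/(x-\zeta)$. Summation by parts in (2) gives
$$(x-\zeta)X_k(x)=1+b_{k-1}\left(S_{k-1}(\zeta)p_k(x)-S_k(\zeta)p_{k-1}(x)\right).$$
Subtracting the value at $x=\zeta$ and dividing by $x-\zeta$,
$$X_k=b_{k-1}\left(S_{k-1}(\zeta)\tilde p_k-S_k(\zeta)\tilde p_{k-1}\right). \tag{9}$$
The divided differences can be carried through (5) by the product rule
$$\widetilde{f_1f_2}=\tilde f_1f_2+f_1(\zeta)\tilde f_2. \tag{10}$$

**Algorithm 1 (Doubled Akhiezer iteration).** Every polynomial below is evaluated at $\mathbf A$, unless its argument is $\zeta$.

1. Set $m=\lceil\log_2k\rceil$, $n_m=k$ and $n_{i-1}=\lceil n_i/2\rceil$, so that $n_0=1$.
2. Store $p_0,\dots,p_{g+1}$. Any polynomial of degree at most $g+1$ is now a linear combination of stored matrices. Set $\tilde p_0=0$ and $\tilde p_1=1/b_0$.
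3. For $i=1,\dots,m$, with $n=n_{i-1}$:
   - Form $F_1=p_n^2$, $F_2=p_np_{n-1}$ and $F_3=p_{n-1}^2$. Form $\tilde F_1,\tilde F_2,\tilde F_3$ by (10).
   - For $j=n_i$ and $j=n_i-1$, take the coefficients in (5) that express $p_j$, and form
$$p_j=2(\alpha F_1+\beta F_2+\gamma F_3)+\delta,$$
$$\tilde p_j=2\left(\tilde\alpha F_1+\tilde\beta F_2+\tilde\gamma F_3+\alpha(\zeta)\tilde F_1+\beta(\zeta)\tilde F_2+\gamma(\zeta)\tilde F_3\right)+\tilde\delta .$$
4. Return $X_k$ from (9).

### 4.2. Complexity

As in [12], a computation starts from $\mathbf I$ and $\mathbf A$ and must be valid as a polynomial identity. Linear combinations with precomputed scalars are free, and we count products of two matrices. With $s$ products the degree is at most $2^s$, so $p_k$ needs at least $\log_2k$ of them.

**Theorem 4.1.** *For the Akhiezer weight on any $g+1$ disjoint intervals, any square matrix $\mathbf A$, any $\zeta\notin\Sigma$ and any $k\ge1$:*

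- *$p_k(\mathbf A)$ can be computed with at most $g+9\lceil\log_2k\rceil$ products.*
- *$\tilde p_k(\mathbf A)$ and $X_k(\mathbf A)$ can be computed with at most $g+18\lceil\log_2k\rceil$ products.*

*When $g=1$, the constants $9$ and $18$ can be replaced by $4$ and $7$.*

*Proof.* Both $n_i$ and $n_i-1$ lie in $\{2n,2n-1,2n-2\}$, so Theorem 3.1 applies in Step 3. Step 2 takes $g$ products. Each pass takes three products for the $F_l$ and six for the two $p_j$. The divided differences take three and six more.

If $g=1$, then $\alpha,\gamma,\tilde\beta$ are constants and $\beta$ is linear. The second half of the pass then needs only the product $\mathbf AF_2$. ∎

**Remark 4.2.** The matrices $p_j(\mathbf A)$ do not depend on $\zeta$. The approximation to a matrix function in [2, Section 4.2], with $q$ quadrature nodes, therefore costs at most $g+9(q+1)\lceil\log_2k\rceil$ products.

### 4.3. Rounding errors

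We use the spectral norm and the following model with unit error $\epsilon_0$. A product $\mathbf B\mathbf C$ is computed with error at most $\epsilon_0\|\mathbf B\|\|\mathbf C\|$. A combination $\sum c_l\mathbf B_l$ is computed with error at most $\epsilon_0\sum|c_l|\|\mathbf B_l\|$. This includes relative errors of that order in the precomputed scalars.

**Theorem 4.3.** *Fix $\Sigma$, $\zeta\notin\Sigma$ and $\eta>0$. There are constants $C,c$, depending only on these, with the following property. Let $\mathbf A$ be Hermitian, with spectrum in $\Sigma$ and at distance at least $\eta$ from $\tau_1,\dots,\tau_g$. If $Ck^c\epsilon_0\le1$, then Algorithm 1 returns $X_k(\mathbf A)$ with error at most $Ck^c\epsilon_0$.*

*Proof.* Constants below are independent of $n$ and $k$. Put
$$\varrho_n=1/\max(|S_n(\zeta)|,|S_{n-1}(\zeta)|),$$
which is finite by (3). By Lemma A.1(i),(ii) and (3), $\varrho_n$ is bounded below, and $|p_n(\zeta)|$ and $|p_{n-1}(\zeta)|$ are $O(\varrho_n)$. Since $y(\zeta)\ne0$, formula (4) and Lemma A.1(iv) show that $\varrho_{n_{i-1}}^2/\varrho_{n_i}$ is bounded.

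By Lemma A.1(ii),(iii), the $p_j$ are uniformly bounded on the spectrum of $\mathbf A$. Hence the four matrices
$$p_n(\mathbf A),\quad p_{n-1}(\mathbf A),\quad \tilde p_n(\mathbf A)/\varrho_n,\quad\tilde p_{n-1}(\mathbf A)/\varrho_n$$
are uniformly bounded.

The error model is unchanged by rescaling. Write one pass in terms of these four matrices, the $F_l$ and the $\tilde F_l/\varrho_n^2$. By the preceding bounds and Lemma A.1(iv), the pass consists of a fixed number of products and of linear combinations with bounded scalars. The matrices stored in Step 2 have error $O(\epsilon_0)$.

Let $E_i$ be the largest error in the four matrices after pass $i$. Then $E_i\le C_1(E_{i-1}+\epsilon_0)$ for a constant $C_1\ge2$, as long as $E_{i-1}\le1$. In the same variables, (9) also has bounded scalars. The final error is thus $O(C_1^m\epsilon_0)$, and $m\le\log_2k+1$. ∎

## 5. Measures that admit doubling formulae

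For an arbitrary $\mu$, let $L(n)$ be the least $L\ge0$ such that each of $p_{2n}$ and $p_{2n-1}$ can be written as
$$Q(\mathbf p_n)+\delta,$$
where $\delta$ and the three coefficients of the quadratic form $Q$ are real polynomials of degree at most $L$. Trivially, $L(n)\le2n$.

**Theorem 5.1.** *For a probability measure $\mu$ on $\mathbb R$ with compact, infinite support, the following are equivalent:*

*(a) $\mu$ is of square-root type.*

*(b) $L(n)$ is bounded.*

*(c) $\limsup_{n\to\infty}L(n)/n<1/8$.*

Theorem 3.1 shows that (a) implies (b), and (b) clearly implies (c). For the rest of the section we assume (c). Then
$$\max(L(n),L(n+1))+2\le n/8$$
for all large $n$. We first compare the formulae at $n$ and $n+1$ to find an approximate quadratic equation for $S_0$. We then show that the equation is exact, and finally determine its shape.

**Lemma 5.2.** *For infinitely many $n$ there is a nonzero $\Phi(t)=c_2t^2+c_1t+c_0$, with coefficients in $\mathbb R[x]$, such that*
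$$\deg c_l\le n/8\quad(l=0,1,2),\qquad \deg\Phi(S_0)\le n/8-2n. \tag{11}$$

*Proof.* For each $n$, write $\mathbf p_{2n}=\mathbf Q_n(\mathbf p_n)+\boldsymbol\delta_n$, where $\mathbf Q_n$ is a pair of quadratic forms and all degrees are at most $L(n)$. Define a pair of quadratic forms by
$$\mathbf E_n(\mathbf f)=\mathbf Q_{n+1}(M_n\mathbf f)-M_{2n+1}M_{2n}\mathbf Q_n(\mathbf f).$$
The recurrence gives $\mathbf E_n(\mathbf p_n)=M_{2n+1}M_{2n}\boldsymbol\delta_n-\boldsymbol\delta_{n+1}$. For large $n$, this vector and the coefficients of $\mathbf E_n$ have degree at most $n/8$.

*Case 1: $\mathbf E_n\ne0$ for infinitely many $n$.* Let $E$ be a nonzero component and set $\Phi(t)=E(t\mathbf p_n+\hat{\mathbf p}_n)$. By (3), $\Phi\ne0$. Since $\deg\mathbf s_n=-n$, the series $\Phi(S_0)=E(\mathbf s_n)$ has degree at most $n/8-2n$. The bounds on the coefficients follow in turn from
$$c_2=E(\mathbf p_n),\qquad c_1=2E(\mathbf p_n,\mathbf s_n)-2c_2S_0,\qquad c_0=\Phi(S_0)-c_2S_0^2-c_1S_0 .$$

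*Case 2: $\mathbf E_n=0$ for all large $n$.* Fix a large $n$. Take any $\mathbf f_n\in\mathbb R^2$ and continue it by $\mathbf f_{j+1}=M_j\mathbf f_j$, so that $\deg\mathbf f_j\le j$. The vectors $\mathbf g_j=\mathbf Q_j(\mathbf s_j,\mathbf f_j)$ have degree at most $j/8$. Since $\mathbf E_j=0$, they satisfy $\mathbf g_{j+1}=M_{2j+1}M_{2j}\mathbf g_j$.

By (3), there are $\kappa,\kappa'\in\mathbb K$ with
$$\mathbf g_j=\kappa\mathbf p_{2j}+\kappa'\mathbf s_{2j}\qquad(j\ge n).$$
Letting $j\to\infty$ and comparing degrees shows that $\kappa=0$. Thus, for the coordinate vectors $\mathbf e_1,\mathbf e_2$, both $\mathbf Q_n(\mathbf s_n,\mathbf e_1)$ and $\mathbf Q_n(\mathbf s_n,\mathbf e_2)$ are multiples of $\mathbf s_{2n}$. The quadratic form
$$J(\mathbf f)=\det\left[\mathbf Q_n(\mathbf f,\mathbf e_1),\ \mathbf Q_n(\mathbf f,\mathbf e_2)\right]$$
therefore vanishes at $\mathbf s_n$.

We claim that $J\ne0$. Up to nonzero constants, its coefficients are the $2\times2$ minors of the $2\times3$ coefficient matrix of $\mathbf Q_n$. If they all vanish, there is a nonzero polynomial vector $\boldsymbol\lambda$ of degree at most $n/8$ with $\boldsymbol\lambda^T\mathbf Q_n=0$. Then
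$$\lambda_1p_{2n}+\lambda_2p_{2n-1}=\boldsymbol\lambda^T\boldsymbol\delta_n$$
has degree at most $n/4$. It is also orthogonal to all polynomials of degree less than $2n-1-n/8$, so it is zero. This contradicts the coprimality of $p_{2n}$ and $p_{2n-1}$.

Hence $\Phi(t)=J(t\mathbf p_n+\hat{\mathbf p}_n)$ is nonzero and $\Phi(S_0)=0$. This one polynomial satisfies (11) for all large indices. ∎

**Lemma 5.3.** *Suppose $\Phi\ne0$ satisfies (11) with $n$ sufficiently large. Then $\Phi$ is an irreducible quadratic over $\mathbb R(x)$, and $\Phi(S_0)=0$. Moreover,*
$$(2S_0+c_1/c_2)\,\mathcal M\subset\mathcal M^2:=\mathbb R[x]+\mathbb R[x]S_0+\mathbb R[x]S_0^2. \tag{12}$$

*Proof.* Put $B=n/8$. Suppose that $\Phi$ is not an irreducible quadratic. By Gauss's lemma, it is a polynomial in $x$ times at most two factors that are linear in $t$ and have polynomial coefficients. Lemma 2.1 then gives $\deg\Phi(S_0)\ge-B-2$, contrary to (11).

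So $c_2\ne0$, and $\Delta=c_1^2-4c_2c_0$ is not a square in $\mathbb R(x)$. With $Y=2c_2S_0+c_1$, the series $Y^2-\Delta=4c_2\Phi(S_0)$ has negative degree. By the binomial series, $\Delta$ has a square root $\omega\in\mathbb K$ with the same leading term as $Y$, and $0\le\deg\omega\le B$. The root $F=(\omega-c_1)/(2c_2)$ of $\Phi$ satisfies
$$S_0-F=\frac{2\Phi(S_0)}{Y+\omega} .$$
Hence $\nu:=-\deg(S_0-F)\ge2n-B=15B$. We will show that $\nu=\infty$.

Let $\mathcal O$ be the ring $\mathbb R[x]+\mathbb R[x]\omega$, with conjugation $\omega^*=-\omega$. Define
$$f_j=2c_2(p_jF+\hat p_j)=2c_2S_j-2c_2p_j(S_0-F). \tag{13}$$
Then $f_j\in\mathcal O$ and $f_j-f_j^*=2\omega p_j$. If $2j\le\nu$, the vector $\mathbf f=(f_j,f_{j-1})^T$ satisfies
$$\deg\mathbf f\le B-j,\qquad\deg\mathbf f^*\le B+j .$$

Let $j$ be large with $2j\le\nu$, and let $k\in\{2j,2j-1\}$. Write $p_k=Q(\mathbf p_j)+\delta$ with degrees at most $j/8$, and set
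$$Z=2\omega f_k-Q(\mathbf f)\in\mathcal O .$$
Since $Q(\mathbf f-\mathbf f^*)=4\omega^2Q(\mathbf p_j)$, we have
$$Z+Z^*=4\omega^2\delta-2Q(\mathbf f,\mathbf f^*),$$
which has degree at most $2B+j/8$. If $Z\ne0$, then $ZZ^*$ is a nonzero polynomial and has nonnegative degree. It follows that
$$Z=0\qquad\text{or}\qquad\deg Z\ge-2B-j/8. \tag{14}$$

Suppose that $\nu<\infty$. Choose $j=\lceil\nu/3\rceil$ and $k=2j$. The second term on the right of (13) dominates in $f_k$, so
$$-\nu/3\le\deg(2\omega f_k)\le2B+2j-\nu .$$
On the other hand, $B\le\nu/15$ gives
$$\deg Q(\mathbf f)\le2B-\tfrac{15}8j\le-\tfrac{59}{120}\nu<-\nu/3 .$$
Thus $Z\ne0$ and $\deg Z\le2B+2j-\nu$. By (14),
$$\nu\le4B+\tfrac{17}8j\le\tfrac{117}{120}\nu+\tfrac{17}8 .$$
This forces $\nu\le85$, which is false for large $n$. Hence $\nu=\infty$ and $S_0=F$.

Now keep $\Phi$ fixed and let $j$ grow. We have $f_j=2c_2S_j$, so $\deg Z\le2B-15j/8$ for both values of $k$. By (14), $Z=0$ for large $j$. That is,
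$$(\omega/c_2)S_k=Q(\mathbf s_j)\in\mathcal M^2\qquad(k=2j,\ 2j-1).$$
Since $S_{2j},S_{2j-1}$ form a basis of $\mathcal M$ and $\omega/c_2=2S_0+c_1/c_2$, this proves (12). ∎

*Proof of Theorem 5.1.* Take $\Phi$ from Lemmas 5.2 and 5.3, and remove any common factor of its coefficients. This does not change (12). Apply (12) to $1$ and to $S_0$, using
$$(2S_0+c_1/c_2)S_0=S_0^2-c_0/c_2 .$$
We find that $c_1/c_2$ and $c_0/c_2$ lie in $\mathcal M^2$.

Suppose a rational function $\lambda$ equals $\lambda_0+\lambda_1S_0+\lambda_2S_0^2$ with polynomials $\lambda_l$. Eliminating $S_0^2$ gives $\lambda_1=\lambda_2c_1/c_2$ and $\lambda=\lambda_0-\lambda_2c_0/c_2$. Hence $c_1\lambda=c_1\lambda_0-c_0\lambda_1$ is a polynomial.

It follows that $c_2$ divides $c_1^2$ and $c_1c_0$, and of course it divides $c_1c_2$. Since $c_0,c_1,c_2$ have no common factor, $c_2$ divides $c_1$. Therefore
$$S_0=-\frac{c_1}{2c_2}+y,\qquad y^2=\frac{c_1^2-4c_2c_0}{4c_2^2},$$
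and the first term is a polynomial. This is (a). ∎

## 6. Examples and applications

### 6.1. Minimax polynomials

Let $0\notin\Sigma$. Let $r_k$ minimize $\max_\Sigma|r|$ among polynomials of degree at most $k$ with $r(0)=1$. De Boor and Rice [8] proposed these polynomials for indefinite systems. As noted in [2], they are awkward to generate because in general they have no three-term recurrence. Doubling still applies, because each one is an Akhiezer polynomial of a set that depends on $k$. This connection is known (see [13]), and we include its short proof.

**Theorem 6.1.** *Let $\Sigma$ be a union of $g+1$ disjoint intervals with $0\notin\Sigma$, and let $k\ge1$. Then $r_k$ can be evaluated at a matrix with at most $2g+9\lceil\log_2k\rceil$ products. The approximate inverse $(1-r_k(x))/x$ can be evaluated with at most $2g+18\lceil\log_2k\rceil$ products.*

*Proof.* We may assume that $d=\deg r_k\ge1$. Put $t=\max_\Sigma|r_k|$. By [7, Proposition 3.7], the preimage in $\mathbb C$ of $(-t,t)$ under $r_k$ consists of $d$ disjoint real open intervals. Each of the $g+1$ gaps of $\Sigma$ meets at most one of them, where the two unbounded components count as one gap. The gap containing $0$ does not meet their closure $\Sigma'$, and $\Sigma\subset\Sigma'$. Hence $\Sigma'$ has at most $2g+1$ components.

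Let $N,D,y,p_j$ refer to the Akhiezer weight of $\Sigma'$. The zeros of $r_k^2-t^2$ are simple at the endpoints of $\Sigma'$ and double elsewhere. So $r_k^2-t^2=NDT^2$ for a real polynomial $T$, or equivalently
$$(r_k+DyT)(r_k-DyT)=t^2 .$$
Choose the sign of $T$ so that the second factor has degree $d$. The first then has degree $-d$. Multiplying it by $y=S_0$ gives
$$\deg(r_kS_0+NT)=-d-1 .$$
By Lemma 2.1, $r_k=p_d/p_d(0)$. With $\zeta=0$, we also have $(1-r_k)/x=-\tilde p_d/p_d(0)$. Now apply Theorem 4.1 to $\Sigma'$. ∎

For $0<\varepsilon<1$, let $d(\Sigma,\varepsilon)$ be the least $k$ with $\max_\Sigma|r_k|\le\varepsilon$. Let $s(\Sigma,\varepsilon)$ be the least number of products that suffices to evaluate some polynomial $X$ with $|1-xX(x)|\le\varepsilon$ on $\Sigma$.

**Corollary 6.2.** *For $\Sigma$ as in Theorem 6.1 and $0<\varepsilon<1$,*
$$\log_2d(\Sigma,\varepsilon)-1\le s(\Sigma,\varepsilon)\le2g+18\lceil\log_2d(\Sigma,\varepsilon)\rceil .$$

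*Proof.* The upper bound is Theorem 6.1. The lower bound follows from $\deg X\le2^s$. ∎

Up to absolute constants and the additive term $2g$, the cost of inversion by products is thus the logarithm of the minimax degree. This can be far smaller than the logarithm of the condition number.

For example, take $\Sigma=[-2\theta,-\theta]\cup[\frac12,1]$ with $\theta$ small. The polynomial
$$\left(1+\frac{2x}{3\theta}\right)(1-x)^{\lceil\log_2(2/\theta)\rceil}$$
has modulus at most $2/3$ on $\Sigma$. For fixed $\varepsilon$, it follows that $s=O(\log\log(1/\theta))$. The Newton–Schulz iteration started from a multiple of $\mathbf A$ needs order $\log(1/\theta)$ steps on this set. Here repeated squaring of the displayed polynomial would also do. The corollary gives the corresponding bound for every $\Sigma$.

### 6.2. Other weights

The reciprocal of the Akhiezer weight, which [2] uses to simplify its Riemann–Hilbert problem, is of square-root type after normalization. So is the equilibrium measure of $\Sigma$. The class is closed under multiplication by nonzero polynomials that are nonnegative on the support.

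By Theorem 5.1, each of the following has $\limsup L(n)/n\ge1/8$.

- The Legendre weight, whose Stieltjes transform is a logarithm.
- A positive combination of the Chebyshev weights of two disjoint intervals, as used by Saad [14]. Its Stieltjes transform is algebraic of degree four.
- The normalized weight $(c-x)^{-1}(1-x^2)^{-1/2}$ on $[-1,1]$, with $c>1$. Its Stieltjes transform is quadratic, but the rational part has a pole at $c$.

For typical analytic weights, no algorithm achieves a logarithmic count. Fix a bounded open neighborhood of $\Sigma$ that is symmetric about $\mathbb R$. Consider the bounded analytic functions $\phi$ on it that are real on $\mathbb R$ and positive on $\Sigma$, with the supremum norm.

**Proposition 6.3.** *For a residual set of such $\phi$ and every $k\ge1$, the degree $k$ orthogonal polynomial of the weight $\phi w$ needs more than $\sqrt k-2$ products.*

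*Proof.* We use the parameter count of [12]. A computation with $s$ products has $s^2+4s+2$ scalar parameters. If $(s+2)^2\le k$, the monic polynomials of degree $k$ that it can produce lie in a proper algebraic subset of all such polynomials.

The map from $\phi$ to the monic orthogonal polynomial $\pi_k$ is smooth. Perturb $\phi$ to $\phi(1+\sum_{l<k}t_lp_{k+l})$, where the $p_j$ are orthonormal for $\phi w$. At $t=0$, the coefficient of $p_i$ in $\partial\pi_k/\partial t_l$ is
$$-\int\pi_k\,p_i\,p_{k+l}\,\phi w\,dx,\qquad 0\le i,l<k .$$
This vanishes for $l>i$ and is nonzero for $l=i$. The derivative is therefore onto, and the map is open. The preimage of the algebraic subset is closed and nowhere dense. Take the union over $k$. ∎

## 7. Discussion and open questions

The geometric convergence rate of the Akhiezer iteration depends on $\Sigma$ and not on the weight chosen from the class in [2]. The cost of forming its polynomials at a matrix does depend on the weight. It is logarithmic in the degree for the Akhiezer weight, and at least of square-root order for a typical analytic perturbation.

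The savings concern matrix products only, since a polynomial of degree $k$ applied to a vector still takes $k$ multiplications by $\mathbf A$. The constants are also large enough that Newton–Schulz will often be cheaper when any approximate inverse will do. We have not run numerical experiments.

Several questions remain.

- What is the best coefficient of $\log_2k$ in Theorem 4.1, and the best threshold in Theorem 5.1(c)?
- The exponent in Theorem 4.3 comes from a compactness argument and depends on $\Sigma$. Can it be made absolute? The theorem does not cover the minimax polynomials, whose sets $\Sigma'$ vary with $k$.
- Theorem 5.1 treats quadratic formulae in $p_n,p_{n-1}$. Which further measures appear if one allows formulae of higher degree, or auxiliary sequences such as $\hat p_n$?

## Appendix A. Uniform bounds for the Akhiezer weight

**Lemma A.1.** *For the Akhiezer weight on a fixed $\Sigma$, the following hold.*

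*(i) For $x\notin\Sigma$ and $i\le j$, both $|S_j(x)|$ and $|p_i(x)S_j(x)|$ are at most $1/\operatorname{dist}(x,\Sigma)$.*

*(ii) The $b_n$ are bounded above and away from zero. The coefficients of $U_n$ and $V_n$ are bounded uniformly in $n$.*

*(iii) $p_n^2\le|U_n/N|$ on $\Sigma\setminus\{\tau_1,\dots,\tau_g\}$.*

*(iv) The coefficients of $\alpha,\beta,\gamma,\delta$ in Theorem 3.1 are bounded uniformly in $n$.*

*Proof.* For $i\le j$, orthogonality gives
$$p_i(x)S_j(x)=\int\frac{p_i(s)p_j(s)}{s-x}\,d\mu(s).$$
The Cauchy–Schwarz inequality proves (i). Consequently $U_n=D(S_n^2-2yp_nS_n)$ is uniformly bounded on a fixed circle around $\Sigma$, and so its coefficients are bounded.

In the interior of $\Sigma$, take boundary values from above. There $y$ is purely imaginary, so $S_n^*=\overline{S_n}$ and $U_n=D|S_n|^2$. Since $|p_ny|=|\operatorname{Im}S_n|\le|S_n|$, we obtain (iii), extending to the remaining endpoints by continuity.

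By (3) and (6), $S_nS_{n-1}^*-S_n^*S_{n-1}=-2y/b_{n-1}$. Hence
$$V_n^2-U_nU_{n-1}=\frac{ND}{b_{n-1}^2},\qquad \xi_n:=\frac{S_n}{S_{n-1}}=\frac{V_n-Dy/b_{n-1}}{U_{n-1}}. \tag{15}$$
Fix a compact interval $I$ in the interior of $\Sigma$. On $I$ we have $ND<0$, so
$$U_nU_{n-1}=V_n^2+|ND|/b_{n-1}^2 .$$
The left side is bounded, and $b_n\le\max_\Sigma|x|$. This proves (ii). It also shows that $|U_n|$ is bounded away from zero on $I$, uniformly in $n$.

By (4), the quantity
$$|\alpha\xi_n^2+\beta\xi_n+\gamma|=\frac{|y||S_k|}{|S_{n-1}|^2}$$
is now uniformly bounded on $I$. Suppose that the coefficients of $(\alpha,\beta,\gamma)$ are unbounded. Normalize them and pass to a subsequence along which they converge, together with $U_{n-1},V_n,U_n,b_{n-1}$. Call the latter limits $U,V,U^+,b$.

We obtain a nonzero triple $(\alpha,\beta,\gamma)$ with $\deg\beta\le g$ and $\alpha\xi^2+\beta\xi+\gamma=0$ on $I$, where $\xi=(V-Dy/b)/U$ is nonreal. By (7), we also have $U\xi^2-2V\xi+U^+=0$. The two real triples are therefore proportional on $I$, and hence over $\mathbb R(x)$.

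By (15), $V^2-UU^+=ND/b^2$. The right side is squarefree of degree $2g+2$, while $\deg UU^+\le2g$. So $U,V,U^+$ have no common factor and $\deg V=g+1$. Then $\beta$ is a nonzero polynomial multiple of $V$, contradicting $\deg\beta\le g$. Thus $\alpha,\beta,\gamma$ have bounded coefficients, and by (8) so does $\delta$. ∎
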